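# Eccentricity Layers for Hop Constrained Steiner Trees with Multiple Root Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programming (LP) bounds for minimum-cost trees in which every terminal, or every terminal and every root, must be within $H$ hops of each root. We assume $H\ge3$, at least two roots and at least two terminals, and write $k$ for the number of roots and terminals. The strongest known formulations, due to Gouveia, Leitner and Ljubić, use one layered graph per root. We show that their integrality gap is infinite, even if all valid inequalities for the individual layered graphs are added. We then link these graphs through the eccentricities of the nodes. The resulting formulation is strictly stronger and has $O(H)$ times as many variables. Its gap is at most $k$, and at most $2+\ln k$ for $H=3$. Further enhancements of polynomial size give gap $O(k^\varepsilon)$ for each fixed $\varepsilon>0$ and arbitrary $H$, and gap $H(2+\ln k)$ for each fixed $H$. Unless P = NP, the logarithmic order is best possible for fixed $H$, and so is the leading constant for $H=3$.

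*Keywords:* Integer programming, Steiner tree, Hop-constraints, Layered graphs, Integrality gap

## 1. Introduction

A limit on the number of links along a communication path is a simple way to control delay. For tree networks it leads to the hop constrained and diameter constrained Steiner tree problems, for which strong formulations are obtained from layered graphs [10]. Networks with several servers call for a common generalization, introduced by Gouveia, Leitner and Ljubić [6, 7].

An instance of their Hop Constrained Minimum Steiner Tree Problem with Multiple Root nodes (HSTPMR) consists of a connected graph $G=(V,E)$ with edge costs $c\ge0$, disjoint sets $R$ of *roots* and $T$ of *terminals*, and a hop limit $H\le |V|$. A tree is *feasible* if it spans $R\cup T$ and joins each root to each node of a set $T'$ by at most $H$ edges. The minimum cost of a feasible tree is denoted by $\mathrm{OPT}$. As in [7], we assume throughout that
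$$T'\in\{T,\;T\cup R\},\qquad H\ge3,\qquad |R|\ge2,\qquad |T|\ge2 .$$

Theorems 4.1 and 4.2 of [7] compare the LP bounds of ten formulations. The strongest are $\mathrm{LG}^{\mathrm{CIOR}}$ for $T'=T\cup R$ and $\mathrm{LG}_{\mathrm E}^{\mathrm{COR}}$ for $T'=T$. We write $\mathrm{LG}^*$ for the one that applies. The experiments in [7] leave sizeable gaps, and its authors ask for stronger inequalities or different models. We know of no later formulation that improves on $\mathrm{LG}^*$, and of no bound on the integrality gap of any HSTPMR formulation.

Several tools from related problems are used below. The relation between eccentricities and the center of a tree is classical [12]. Centers underlie the models for diameter constraints in [9, 10] and the three-dimensional layered graph of [8]. Krumme and Fragopoulou [15] minimize the largest source–sink distance of a tree in polynomial time, but do not consider its total cost. For a single root and for directed Steiner trees, ratios $O(H\log k)$ for fixed depth and $O(k^\varepsilon)$ in general are known [1, 14], as are relaxations attaining them [3, 11, 16].

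*Our Contribution.* We extend both hierarchies of [7] and quantify the improvement.

a) *Limits of the known models.* $\mathrm{LG}^*$ can have LP value zero when the optimum is one, already on seven nodes. Valid inequalities for the individual layered graphs cannot repair this. Branching on the design variables can require exponentially many subproblems.

b) *A stronger model.* Our formulation ELG requires the layered graphs to agree on the eccentricities of the nodes as well as on the edges. It is strictly stronger than $\mathrm{LG}^*$, and its LP value is the optimum on the instances of a).

c) *Guarantees.* We bound the gap of ELG and of enhanced versions $\mathrm{ELG}^q$, $q\ge 2$; see Table 1. The enhancements adapt known techniques for directed Steiner trees, which become applicable once the model contains a common center.

Table 1: Worst-case integrality gaps, with $k=|R|+|T|$.

| Model | Variables | Gap |
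|---|---|---|
| $\mathrm{LG}^*$ [7] | $O(\lvert R\rvert H\lvert E\rvert)$ | infinite for every $H\ge3$ |
| ELG | $O(\lvert R\rvert H^2\lvert E\rvert)$ | at most $2+\ln k$ for $H=3$; $\Theta(k)$ for fixed $H\ge4$ and $\lvert R\rvert$ |
| $\mathrm{ELG}^q$ | $\lvert V\rvert^{O(q)}$ | $O(q^2k^{1/q}\log k)$; at most $H(2+\ln k)$ for $q=H-1$ |

*Outline of the Paper.* Section 1.1 shows which gaps one can hope for. Section 2 describes feasible trees by their centers. Section 3 presents the formulations, Section 4 compares them, and Section 5 concludes.

### 1.1. Computational Complexity

The set cover reduction of [7, Lemma 2] gives the following sharp form of hardness when its costs are changed (see the Appendix).

**Lemma 1.** *Fix $H\ge3$, $\varepsilon>0$ and either choice of $T'$. It is NP-hard to estimate $\mathrm{OPT}$ within a factor $(1-\varepsilon)\ln k$, even for $|R|=2$.*

Unless P = NP, no formulation whose LP value is computable in polynomial time can therefore have gap at most $(1-\varepsilon)\ln k$.

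*Notation.* Let $K=R\cup T$, $k=|K|$, and let $S=V\setminus K$ be the set of Steiner nodes. Since $c\ge0$, we may restrict attention to trees without Steiner leaves. The *design variables* $x_e$ and $y_i$ select edges and nodes, with $y_i=1$ for $i\in K$. The arcs entering and leaving a node set $W$ are denoted by $\delta^-(W)$ and $\delta^+(W)$, and $z[A]=\sum_{a\in A}z_a$.

Put $H'=H$ if $T'=T\cup R$. If $T'=T$, put $H'=2H-\operatorname{diam}(T)$, where $\operatorname{diam}(T)$ is the least diameter of a tree in $G$ spanning $T$. Then $H'\le2H-1$, and two roots of a feasible tree are at most $H'$ hops apart [7, Corollary 1]. The last layer available to node $i$ is
$$H(i)=H\quad(i\in T),\qquad H(i)=H'\quad(i\in R),\qquad H(i)=\max\{H,H'\}-1\quad(i\in S).$$
These are the bounds of [7] whenever $H'\ge H$. For $H'<H$, the bound $H'-1$ printed there for Steiner nodes can exclude feasible trees, and we use the corrected value.

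## 2. Centers of Feasible Trees

A *center* is a pair $\omega=(C,\rho)$, where $C$ is a single node or an edge of $G$ and $\rho\ge1$ is an integer. We require $2\rho+1-|C|\le H'$, and $|R\setminus C|\ge2$ if $|C|=1$. Let $\Omega$ be the set of centers. The *budget* of $i\in K$ is
$$b_\omega(i)=\begin{cases}\rho+1-|C| & i\in R,\\ H-\rho & i\in T.\end{cases}$$
Since $H'\le2H-1$, we have $\rho\le H$, and $\rho\le H-1$ if $|C|=1$. It follows that $0\le b_\omega(i)\le H-1$ for $i\in K$, and that $\rho\le H(v)$ for all $v\in V$.

In a tree with distance function $d$, the *eccentricity* of a node is $\operatorname{ecc}(i)=\max_{r\in R}d(i,r)$. The next lemma is the classical center argument in the form that we need.

**Lemma 2.** *(a) For every feasible tree without Steiner leaves there is a center $\omega=(C,\rho)$, with $C$ in the tree, such that*
$$\operatorname{ecc}(i)=\rho+d(C,i)\le H(i)\ \text{ for all nodes } i \text{ of the tree},\qquad d(C,i)\le b_\omega(i)\ \text{ for } i\in K .$$

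*(b) Let $\omega=(C,\rho)\in\Omega$ and $K_0\subseteq K$. Let $F$ be a subgraph that contains $C$ and in which each $i\in K_0$ is within $b_\omega(i)$ hops of $C$. Then $F$ contains a tree spanning $K_0$ that satisfies all hop limits between nodes of $K_0$.*

*Proof.* (a) Take two roots at maximum distance $D$. Let $C$ be the middle node or edge of the path between them, and let $\rho=\lceil D/2\rceil$. Then $D=2\rho+1-|C|\le H'$, and $(C,\rho)\in\Omega$.

View the edges as unit segments, and let $\mu$ be the midpoint of the path. From any node $i$, the path to one of the two roots passes through $\mu$. Thus $\operatorname{ecc}(i)\ge d(i,\mu)+D/2$. Applied to the roots, this gives $d(r,\mu)\le D/2$ for all $r\in R$. The triangle inequality now yields
$$\operatorname{ecc}(i)=d(i,\mu)+D/2=\rho+d(C,i).$$
The budgets are respected because $\operatorname{ecc}\le H$ on $T$ and $\operatorname{ecc}\le D$ on $R$. Finally, a path from a root to a Steiner node extends to a leaf in $K$. Hence Steiner nodes have eccentricity at most $\max\{H,H'\}-1$.

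(b) Grow a breadth-first forest in $F$ from the nodes of $C$, and add the edge $C$ if $|C|=2$. In the resulting tree, a root $r$ and a terminal $t$ of $K_0$ are at distance at most $b_\omega(r)+(|C|-1)+b_\omega(t)=H$. Two roots of $K_0$ are at distance at most $2\rho+1-|C|\le H'$. □

## 3. Layered Graph Formulations

### 3.1. Layers Indexed by Distance

We first restate $\mathrm{LG}^*$. For $s\in R$, the graph $G_L^s$ has nodes $s_0$ and $i_h$ for $i\ne s$, $1\le h\le H(i)$. Its arcs are the pairs $(i_h,j_{h+1})$ with $\{i,j\}\in E$. These nodes and arcs carry variables $Y_i^{sh}$ and $X_{ij}^{sh}$. All variables are binary, and sums range over existing variables only. The following constraints are imposed for each $s\in R$.

$$\min\ \sum_{e\in E}c_ex_e \tag{1}$$
$$X^s[\delta^-(i_h)]=Y_i^{sh}\qquad i\ne s \tag{2}$$
$$\sum_hY_i^{sh}=y_i\qquad i\ne s \tag{3}$$
$$\sum_{i\ne l}X_{ij}^{s,h-1}\ge X_{jl}^{sh}\qquad j\ne s \tag{4}$$
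$$\sum_h\big(X_{ij}^{sh}+X_{ji}^{sh}\big)=x_{ij}\qquad\{i,j\}\in E \tag{5}$$
$$X^s[\delta^-(W)]\ge1\qquad t\in K\setminus\{s\},\ s_0\notin W,\ W\text{ contains all copies of }t \tag{6}$$
$$X^s[\delta^+(i_h)]\ge Y_i^{sh}\qquad i\in S \tag{7}$$
$$Y_r^{sh}=Y_s^{rh}\qquad r\in R\setminus\{s\} \tag{8}$$

The other constraints listed in [7] are implied by these [7, Lemmas 4, 5, 11 and 13]. The model $\mathrm{LG}_{\mathrm E}^{\mathrm{COR}}$ declares only the design variables integer, which does not affect its LP relaxation.

A *single-root inequality* is a linear inequality in $(x,y,X^s,Y^s)$, for one root $s$, that holds for every tree which spans $K$, has no Steiner leaves, and satisfies $d(s,i)\le H(i)$ at all its nodes. Constraints (2)–(7) are of this kind.

### 3.2. Layers Indexed by Distance and Eccentricity

The distance $d(s,i)$ depends on the root $s$, whereas $\operatorname{ecc}(i)$ does not. Eccentricities can therefore be used to link the layered graphs.

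The *eccentricity graph* $\bar G=(\bar V,\bar A)$ has nodes $i^\ell$ for $i\in V$, $1\le\ell\le H(i)$, and arcs $(i^\ell,j^{\ell+1})$ for $\{i,j\}\in E$. Arcs inherit the costs of their edges. For $\omega=(C,\rho)$, put $V_\omega=\{v^\rho:v\in C\}$. We introduce binary variables $z_a$ for $a\in\bar A$ and $w_\omega$ for $\omega\in\Omega$, shared by all roots.

For $s\in R$, the graph $\bar G^s$ has a source $\sigma$ and nodes $i_h^\ell$ for $i^\ell\in\bar V$. Here $h=0$ if $i=s$, and $1\le h\le\ell$ otherwise. It has the arcs $(\sigma,s_0^\ell)$, which we call inward. For $\{i,j\}\in E$, it also has the arcs $(i_h^\ell,j_{h+1}^{\ell'})$ of three types:

- *inward*, if $\ell'=\ell-1$;
- *central*, if $\ell'=\ell$ and $(\{i,j\},\ell)\in\Omega$;
- *outward*, if $\ell'=\ell+1$.

Let $I^s$ and $C^s$ be the sets of inward and central arcs. For $W\subseteq\bar V$, let $\langle W\rangle$ be the set of nodes $i_h^\ell$ with $i^\ell\in W$. For $u,v\in\bar V$, let $A^s(u,v)$ be the set of arcs between $\langle u\rangle$ and $\langle v\rangle$, in either direction. The arcs of $\bar G^s$ carry binary variables $Z^s$.

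Formulation ELG consists of (1)–(8) and the following constraints, for each $s\in R$.

$$X_{ij}^{sh}=\sum_{\ell,\ell'}Z^s_{(i_h^\ell,\,j_{h+1}^{\ell'})} \tag{9}$$
$$\sum_{\omega\in\Omega}w_\omega=1 \tag{10}$$
$$Z^s[\delta^-(\langle v\rangle)]=z[\delta^-(v)]+\sum_{\omega:\,v\in V_\omega}w_\omega\qquad v\in\bar V \tag{11}$$
$$Z^s[A^s(u,v)]=z_{uv}\qquad(u,v)\in\bar A \tag{12}$$
$$Z^s[A^s(u,v)]=w_\omega\qquad V_\omega=\{u,v\},\ u\ne v \tag{13}$$
$$Z^s[\delta^+(u)\cap(I^s\cup C^s)]\le Z^s[\delta^-(u)\cap I^s]\qquad u\ne\sigma\text{ a node of }\bar G^s \tag{14}$$
$$Z^s[\delta^-(W)]\ge1\qquad t\in K\setminus\{s\},\ \sigma\notin W,\ W\text{ contains all copies of }t \tag{15}$$

Equations (11)–(13) make all roots agree on the eccentricities. Inequalities (14) express that a path which has started to move away from the center never turns back. The cuts (15) imply (6) and can be replaced by polynomially many flow constraints. So the LP relaxation is solvable in polynomial time.

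By (5), (9), (12) and (13),
$$x_e=\sum_{a\in\bar A\text{ a copy of }e}z_a+\sum_{\omega=(e,\rho)}w_\omega. \tag{16}$$
Accordingly, we write the objective as $c(z)+c(w)$.

**Lemma 3.** *ELG is a valid formulation of the HSTPMR.*

*Proof.* An integer solution solves $\mathrm{LG}^*$ and thus describes a feasible tree.

Conversely, take a feasible tree without Steiner leaves, and its center $\omega=(C,\rho)$ from Lemma 2(a). Set $w_\omega=1$. To define $z$, map each node $i$ to $i^{\operatorname{ecc}(i)}$ and direct all edges other than $C$ away from $C$. To define $Z^s$, map $i$ to $i_{d(s,i)}^{\operatorname{ecc}(i)}$, direct all edges away from $s$, and add the arc from $\sigma$. These nodes exist because $d(s,i)\le\operatorname{ecc}(i)\le H(i)$.

Each node outside $C$ has exactly one neighbor of smaller eccentricity, and the nodes of $C$ have none. This gives (11). The selected inward arcs form a path from $\sigma$ through $s$ to $C$, and the central arc, if there is one, starts at the end of this path. This gives (14). The other constraints are immediate. □

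### 3.3. Model Enhancements

Fix an integer $q\ge2$. We add an LP description of a tree of height $q$ above each center. The construction follows the height reduction of [13, 18]. Its use with a congestion bound in a cost-independent LP is due to Hajiaghayi and Yun [11], who obtain the sharper factor $O(q^3k^{1/q})$ for directed Steiner trees. We use a simple variant.

Let $\bar G_\omega$ be $\bar G$ together with a node $\omega$ and zero-cost arcs from $\omega$ to $V_\omega$. A *chain* is a sequence $\pi=(v_0,\dots,v_j)$ of nodes of $\bar G_\omega$, with $v_0=\omega$ and $0\le j\le q$, in which each node is reachable from its predecessor. Repetitions are allowed. For $j\ge1$, let $\pi^-$ be $\pi$ without its last entry.

The chain *serves* $i\in K$ if $j=q$ and $v_q=i^\ell$ with $\ell\le\rho+b_\omega(i)$. Let $\Pi_i$ be the set of chains, over all centers, that serve $i$. Put
$$B=1\ \text{ if }q\ge H-1,\qquad B=2q\lceil k^{1/q}\rceil\ \text{ otherwise.}$$

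Formulation $\mathrm{ELG}^q$ adds continuous nonnegative variables $u_\pi$, $f_\pi$ and $g^\pi$ to ELG, subject to
$$u_{(\omega)}=w_\omega,\qquad u_\pi\le u_{\pi^-}, \tag{17}$$
$$\sum_{\pi\in\Pi_i}f_\pi=1,\qquad\sum_{\pi\in\Pi_i:\ \tau\text{ a prefix of }\pi}f_\pi\le u_\tau\qquad i\in K,\ \tau\text{ a chain}, \tag{18}$$
$$g^\pi\text{ is a flow of value }u_\pi\text{ from }v_{j-1}\text{ to }v_j\text{ in }\bar G_\omega\qquad j\ge1, \tag{19}$$
$$\sum_\pi g^\pi_a\le B\,z_a\qquad a\in\bar A. \tag{20}$$
In (19) the flow is zero if $v_{j-1}=v_j$. With the cuts written as flows, the whole model has size $|V|^{O(q)}$.

**Lemma 4.** *$\mathrm{ELG}^q$ is a valid formulation of the HSTPMR.*

*Proof.* We extend the solution built in Lemma 3. Its $z$-arcs and the arcs leaving $\omega$ form an arborescence $\mathcal A$ in $\bar G_\omega$. For each $i\in K$ we choose a chain $\pi_i\in\Pi_i$ along the path from $\omega$ to $i$ in $\mathcal A$. We set $f_{\pi_i}=1$, set $u=1$ on all prefixes of these chains, and route the flows in $\mathcal A$. Only (20) needs to be checked.

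Suppose that $q\ge H-1$. Let $\pi_i$ list $\omega$ and then the nodes outside $V_\omega$ on the path to $i$. Fill the remaining positions with $i$. This is possible because $b_\omega(i)\le H-1$. An arc of $\bar A$ is then used only by the prefix that ends at the first occurrence of its head.

Otherwise, put $\beta=\lceil k^{1/q}\rceil$ and order $K$ by a depth-first traversal of $\mathcal A$. Choose nested partitions $\mathcal P_0=\{K\},\mathcal P_1,\dots,\mathcal P_q$ into intervals, such that each block splits into at most $\beta$ blocks and $\mathcal P_q$ consists of singletons. Map the block of $\mathcal P_0$ to $\omega$, and every other block to its lowest common ancestor in $\mathcal A$. Let $\pi_i$ list the images of the blocks containing $i$.

The members of $K$ below a given arc form an interval $J$. The step into a block of $\mathcal P_j$ uses this arc only if the block lies in $J$, and either $j=1$ or its parent does not lie in $J$. At most two blocks of a partition meet $J$ without lying in it. Hence the arc carries at most $2q\beta$ units. □

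## 4. Polyhedral Comparison

Let $v_{\mathrm{LP}}(F)$ be the value of the LP relaxation of $F$. A formulation is *stronger* than another if its LP value is never smaller, and *strictly stronger* if it is also larger on some instance. It has *gap at most $\gamma$* if $\mathrm{OPT}\le\gamma\,v_{\mathrm{LP}}$ on all feasible instances.

### 4.1. Comparison of the LP Bounds

**Theorem 4.1.** *For both choices of $T'$ and every $q\ge2$,*
$$v_{\mathrm{LP}}(\mathrm{LG}^*)\le v_{\mathrm{LP}}(\mathrm{ELG})\le v_{\mathrm{LP}}(\mathrm{ELG}^q).$$
*The first inequality can be strict for every $H\ge3$, and the second for every $H\ge4$. Moreover, for all $H\ge3$ and $m\ge|R|\ge2$, there is an instance with $m+|R|+2H-3$ nodes on which:*

1. *$v_{\mathrm{LP}}(\mathrm{ELG})=\mathrm{OPT}=1$.*
2. *$v_{\mathrm{LP}}(\mathrm{LG}^*)=0$, even after all single-root inequalities are added.*
3. *With these inequalities added to $\mathrm{LG}^*$, every branch-and-bound tree that branches only on design variables and proves $\mathrm{OPT}>0$ has at least $2^{m-|R|+1}$ leaves.*

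By Theorems 4.1 and 4.2 of [7], ELG is thus strictly stronger than every formulation compared there.

The two weak inequalities hold because each model contains the preceding one. Strictness of the second is shown at the end of Section 4.2. The rest follows from the next three lemmas. The first of them is the key property of ELG: in a fractional solution, all roots and terminals are connected to the same distribution of centers.

**Lemma 5.** *Consider a solution of the LP relaxation of ELG. For each $i\in K$ there is a random pair $(\omega,P_i)$ such that:*

- *$\omega$ has distribution $w$;*
- *$P_i$ is a path in $\bar G$ from $V_\omega$ to a copy of $i$, with at most $b_\omega(i)$ arcs;*
- *$\Pr[a\in P_i]\le z_a$ for all $a\in\bar A$.*

*Proof. Roots.* Let $s\in R$, and let $\lambda_u\ge0$ be the slack of (14) at $u$. Fix $v=i^\ell\in\bar V$. Write $\iota^-,\kappa^-,o^-$ for the total $Z^s$-values of the inward, central and outward arcs entering $\langle v\rangle$. Write $\iota^+,\kappa^+$ for those of the inward and central arcs leaving it.

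By (12), $z[\delta^-(v)]=o^-+\iota^+$. By (13), the centers with $|C|=2$ and $v\in V_\omega$ have total weight $\kappa^-+\kappa^+$. So (11) reads
$$\iota^-+\kappa^-+o^-=o^-+\iota^++\kappa^-+\kappa^++w_{(\{i\},\ell)},$$
where the last term is zero if $(\{i\},\ell)\notin\Omega$. Therefore
$$\sum_{u\in\langle v\rangle}\lambda_u=\iota^--\iota^+-\kappa^+=w_{(\{i\},\ell)}. \tag{21}$$

The graph $\bar G^s$ is acyclic. By (14), the values on its inward and central arcs decompose into weighted paths from $\sigma$, of two kinds.

- A path of the first kind consists of inward arcs and stops at a node $u=i_h^\ell$. These paths have total weight $\lambda_u$. Assign them the center $\omega=(\{i\},\ell)$. Then $h\le\ell=b_\omega(s)$.
- A path of the second kind consists of inward arcs followed by one central arc $(i_h^\ell,j_{h+1}^\ell)$. Assign it the center $\omega=(\{i,j\},\ell)$. Then $h\le\ell-1=b_\omega(s)$.

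By (21) and (13), each center $\omega$ receives weight $w_\omega$. Delete the first arc and any central arc of each path, reverse it, and forget the lower indices. This gives a path with $h$ arcs in $\bar G$ from $V_\omega$ to a copy of $s$. By (12), these paths load each arc $a$ by at most $z_a$.

*Terminals.* Let $t\in T$, and fix any $s\in R$. Let $W\subseteq\bar V$ contain all copies of $t$. Sum (11) over $v\in W$, and subtract (12) and (13) for all pairs inside $W$. Together with (15), this gives
$$z[\delta^-(W)]+\sum_{\omega:\,V_\omega\cap W\ne\emptyset}w_\omega=Z^s[\delta^-(\langle W\rangle)]\ge1. \tag{22}$$
This step is analogous to changing the root in the bidirected cut relaxation [5].

Give $\bar G$ the capacities $z$. Add a source, an arc of capacity $w_\omega$ from it to a new node for each $\omega$, and uncapacitated arcs from that node to $V_\omega$. By (22) and the max-flow min-cut theorem, one unit of flow can be sent to the copies of $t$. By (10), this flow saturates all arcs leaving the source. Decompose it into paths. A path from $V_\omega$ to $t^\ell$ has $\ell-\rho\le H-\rho=b_\omega(t)$ arcs in $\bar G$. □

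We now define the instance of Theorem 4.1. Besides the roots, it has nodes $o,t_1,t_2$ and a set $M$ of $m$ nodes. Its edges are the following.

- Every root is adjacent to $o$ and to all of $M$.
- Node $t_1$ is adjacent to $o$, and $t_2$ is adjacent to all of $M$.
- For $j=1,2$, a pendant path with $H-3$ edges leads from $t_j$ to a node $t_j'$. For $H=3$ we have $t'_j=t_j$.
- There is one further edge $e^*=\{t_1,t_2\}$.

The edge $e^*$ costs one, and all other edges cost zero. All nodes outside $R$ are terminals.

A feasible tree of cost one consists of all edges at $o$, the edge $e^*$, the pendant paths, and the edges from one root to $M$. Its roots are two hops apart, so $H'\ge2$. On the other hand:

$(\ast)$ *No tree in $G-e^*$ joins every root to both $t_1'$ and $t_2'$ within $H$ hops.*

Indeed, such a tree would join every root to $t_1$ and $t_2$ within three hops. The graph $G-e^*$ is bipartite with $R\cup\{t_1,t_2\}$ on one side, so these paths would have two edges. Two roots would then be connected through $o$, and also by a path within $R\cup M\cup\{t_2\}$. This is impossible in a tree. Hence $\mathrm{OPT}=1$.

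**Lemma 6.** *Statements 2 and 3 of Theorem 4.1 hold for this instance.*

*Proof.* Choose $M_0\subseteq M$ with $|M_0|=|R|$, and any map $\varphi:M\setminus M_0\to R\cup\{t_2\}$. For $s\in R$, form a random spanning tree from

- all edges at $o$, the pendant paths, and the edges $\{v,\varphi(v)\}$;
- a uniformly random perfect matching between $R$ and $M_0$;
- the edge from $t_2$ to the node matched with $s$.

In this tree, $t_1$, $t_2$ and the other roots are two hops from $s$, and all nodes of $M$ are within three hops. Thus $d(s,i)\le H(i)$ for all $i$.

Each edge between $M_0$ and $R\cup\{t_2\}$ occurs with probability $1/|R|$, and the other edges are deterministic. So the expected edge vector $x$ does not depend on $s$. Let $(X^s,Y^s)$ be the expected incidence vector in $G_L^s$. All single-root inequalities hold by convexity. Equations (8) hold because any two roots are always at distance two. Since $x_{e^*}=0$, statement 2 follows.

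For statement 3, consider a branching tree in which the LP at every leaf is infeasible or has positive value. There are no $y$-variables to branch on. We descend the tree while building a partial map $\varphi$.

- At a branching on an edge with no end in $M$, follow the value $0$ for $e^*$ and the value $1$ for any other edge.
- At a branching on $\{v,i\}$ with $v\in M$ and $\varphi(v)$ defined, follow the value $1$ if $\varphi(v)=i$, and the value $0$ otherwise.
- If $\varphi(v)$ is undefined, follow both children. Put $\varphi(v)=i$ in the child with value $1$. In the other child, let $\varphi(v)$ be a different neighbor of $v$.

Suppose that a leaf is reached with $\varphi$ defined on at most $m-|R|$ nodes. Choose $M_0$ among the other nodes of $M$, and extend $\varphi$ to $M\setminus M_0$. The solution above is then feasible at this leaf and has value zero, a contradiction. So every descent passes at least $m-|R|+1$ branchings at which both children are followed. □

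**Lemma 7.** *On this instance, $v_{\mathrm{LP}}(\mathrm{ELG})=1$.*

*Proof.* Apply Lemma 5 to an LP solution. Let $\omega=(C,\rho)$ satisfy $w_\omega>0$ and $C\ne e^*$. For $j=1,2$, let $\alpha_j(\omega)$ be the probability, given $\omega$, that $P_{t_j'}$ traverses $e^*$ towards $t_j$. We claim that $\alpha_1(\omega)=1$ or $\alpha_2(\omega)=1$.

Suppose not. For each $j$, take an outcome of $P_{t_j'}$ that does not traverse $e^*$ towards $t_j$. Project it to $G$ and erase loops. A simple path ending at $t_j'$ cannot traverse $e^*$ in the other direction, so the result avoids $e^*$. Thus both $t_j'$ are within their budgets of $C$ in $G-e^*$.

The roots are within their budgets of $C$ in $G$. The same holds in $G-e^*$: both ends of $e^*$ are at distance two from each root, so $e^*$ lies on no shortest path to a root. Now Lemma 2(b), with $K_0=R\cup\{t_1',t_2'\}$, contradicts $(\ast)$.

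The probabilities $\alpha_1$ and $\alpha_2$ concern disjoint sets of arcs. Hence (16) and Lemma 5 give
$$x_{e^*}\ge\sum_{\omega:\,C=e^*}w_\omega+\sum_{\omega:\,C\ne e^*}w_\omega\big(\alpha_1(\omega)+\alpha_2(\omega)\big)\ge1 .$$
As $\mathrm{OPT}=1$, the lemma follows. □

### 4.2. Integrality Gaps

**Theorem 4.2.** *The following hold for both choices of $T'$.*

1. *The LP relaxation of ELG is feasible if and only if the instance is feasible, and ELG has gap at most $k$.*
2. *For $H=3$, ELG has gap at most $2+\ln k$.*
3. *For $q\ge2$, $\mathrm{ELG}^q$ has gap at most $B(q+1)(2+\ln k)$. This is $O(q^2k^{1/q}\log k)$ for every $H$, and equals $H(2+\ln k)$ for $q=H-1$.*
4. *For all $H\ge4$ and $|R|\ge2$, there are instances with arbitrarily large $k$ on which $\mathrm{OPT}/v_{\mathrm{LP}}(\mathrm{ELG})>(k-|R|)/6$.*

The four statements are proved in Lemmas 8–11. Each upper bound is obtained in the same way. We draw one center $\omega=(C,\rho)$ from $w$ and buy $C$ if it is an edge, at expected cost $c(w)$. We then buy a walk from $C$ to each $i\in K$ within its budget. By Lemma 2(b), the purchased edges contain a feasible tree.

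**Lemma 8.** *The support of every LP solution of ELG contains a feasible tree of cost at most $c(w)+k\,c(z)$.*

*Proof.* Draw $\omega$. Then draw each path $P_i$ of Lemma 5 from its conditional distribution given $\omega$. Each of the $k$ paths has expected cost at most $c(z)$. □

For $H=3$ we correlate the paths, using Young's rounding for facility location [17].

**Lemma 9.** *If $H=3$, every LP solution of ELG yields a feasible tree of cost at most $c(w)+(2+\ln k)\,c(z)$.*

*Proof.* All budgets are at most two. We first show that each node $v^\ell\in\bar V$ starts a two-arc path of Lemma 5 for at most one center of positive weight. Such a center has $\rho=\ell$ and $v\in C$, and one of its budgets equals two.

- If $\ell=3$, then $|C|=2$ and the terminals have budget zero. Hence $C=T$.
- If $\ell=2$, a budget of two requires $|C|=1$. Hence $C=\{v\}$.
- If $\ell=1$, then either $C=\{v\}$, or $|C|=2$ and the roots have budget zero, so that $C=R$. In the latter case $|R\setminus\{v\}|=1$, and $(\{v\},1)$ is not a center.

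Draw $\omega$ and condition on it. The *symbol* of a two-arc path is its first arc, and shorter paths have the symbol $\bot$. Let $\mu_{ia}$ be the conditional probability that $P_i$ has symbol $a$. For arcs $a$ we have $w_\omega\mu_{ia}\le z_a$.

Take a Poisson process of unit intensity whose points consist of a symbol $a$, a mark $\xi\in[0,1]$ and a time in $[0,\infty)$. Node $i$ selects the earliest point with $\xi\le\mu_{ia}$, and draws $P_i$ conditionally on its symbol. Since $\sum_a\mu_{ia}=1$, the waiting time of $i$ is exponential with mean one, and $P_i$ has the distribution prescribed by Lemma 5.

The largest of the $k$ waiting times is a stopping time. Its expectation is at most
$$\int_0^\infty\min\{1,ke^{-\vartheta}\}\,d\vartheta=1+\ln k .$$
An arc $a$ is selected as a symbol only if a point with symbol $a$ and mark at most $\max_i\mu_{ia}$ has appeared by this time. By Wald's identity, the probability of this is at most $(1+\ln k)\max_i\mu_{ia}\le(1+\ln k)z_a/w_\omega$.

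By the first paragraph, each arc is a symbol for at most one center. So the first arcs of the two-arc paths have expected total cost at most $(1+\ln k)c(z)$. Every other purchased arc is the last arc of some $P_i$ and enters a copy of $i$. These sets of arcs are disjoint for different $i$, so their expected total cost is at most $c(z)$. □

The next proof uses the tree rounding of Garg, Konjevod and Ravi [4], with a second moment analysis as in [16].

**Lemma 10.** *Every LP solution of $\mathrm{ELG}^q$ yields a feasible tree of cost at most $c(w)+B(q+1)(2+\ln k)\,c(z)$.*

*Proof.* By (10), (17) and (18), the chains of $\Pi_i$ that start with $\omega$ have total $f$-value exactly $w_\omega$. Draw $\omega$, condition on it, and consider only chains that start with $\omega$ and have $u_\pi>0$.

In one *round*, keep the chain $(\omega)$. Whenever $\pi^-$ is kept, keep $\pi$ independently with probability $u_\pi/u_{\pi^-}$. For each kept chain other than $(\omega)$, buy a cheapest path between its last two entries. A chain $\pi$ is kept with probability $u_\pi/w_\omega$. By (19), a round therefore has expected cost at most $\sum_\pi c(g^\pi)/w_\omega$.

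For $i\in K$, let $N_i$ be the sum of $f_\pi/u_\pi$ over the kept chains of $\Pi_i$. Then $\mathbb E N_i=1$. Two chains $\pi,\pi'$ with longest common prefix $\tau$ are both kept with probability $u_\pi u_{\pi'}/(w_\omega u_\tau)$. By (18),
$$\mathbb E N_i^2\le\sum_{\pi\in\Pi_i}\frac{f_\pi}{w_\omega}\sum_{\tau\text{ a prefix of }\pi}\frac1{u_\tau}\sum_{\pi'\in\Pi_i:\ \tau\text{ a prefix of }\pi'}f_{\pi'}\le q+1 .$$
By the Cauchy–Schwarz inequality, a round keeps a chain serving $i$ with probability at least $1/(q+1)$. In that case it buys a path from $V_\omega$ to a node $i^\ell$, with $\ell-\rho\le b_\omega(i)$ arcs.

Repeat independent rounds until all of $K$ has been served. The expected number of rounds is at most
$$\sum_{n\ge0}\min\{1,ke^{-n/(q+1)}\}\le1+(q+1)(1+\ln k)\le(q+1)(2+\ln k).$$
Apply Wald's identity and average over $\omega$. By (20), the sum of $c(g^\pi)$ over all chains is at most $B\,c(z)$, which gives the claim. □

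**Lemma 11.** *For all $H\ge4$, $|R|\ge2$ and $n\ge1$, there is an instance with $k=3n+2+|R|$, $\mathrm{OPT}\ge n+1$ and $v_{\mathrm{LP}}(\mathrm{ELG})<2$.*

The proof is given in the Appendix. The instance is a variant of the subset construction of Zosin and Khuller [19], and has exponentially many Steiner nodes in $n$.

For fixed $q\ge2$, Lemma 10 shows that $v_{\mathrm{LP}}(\mathrm{ELG}^q)=\Omega(\sqrt n/\log n)$ on these instances. This exceeds two for large $n$, which completes the proof of Theorem 4.1.

## 5. Conclusions

The known layered graph models for the HSTPMR allow different roots to be served by incompatible trees with the same average edge vector. No inequality for a single root excludes this. Requiring the roots to agree on eccentricities gives a strictly stronger model whose gap is at most $k$. For every fixed hop limit, the enhanced model has polynomial size and logarithmic gap, which is the best possible order unless P = NP.

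Our results are theoretical, and we have not tested the models computationally. ELG is larger than $\mathrm{LG}^*$ by a factor $O(H)$, and it would be of interest to see how much of the gaps reported in [7] it closes. The models $\mathrm{ELG}^q$ are probably too large for direct use. We also leave open whether the exponential bound of Theorem 4.1 has an analogue when branching on the layered variables is allowed.

## References

[1] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33:73–91, 1999.

[2] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, pages 624–633, 2014.

[3] Z. Friggstad, J. Könemann, Y. Kun-Ko, A. Louis, M. Shadravan, and M. Tulsiani. Linear programming hierarchies suffice for directed Steiner tree. In *Proceedings of IPCO*, 2014.

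[4] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37:66–84, 2000.

[5] M. X. Goemans and Y.-S. Myung. A catalog of Steiner tree formulations. *Networks*, 23:19–28, 1993.

[6] L. Gouveia, M. Leitner, and I. Ljubić. On the hop constrained Steiner tree problem with multiple root nodes. In *Proceedings of ISCO*, volume 7422 of *LNCS*, pages 201–212, 2012.

[7] L. Gouveia, M. Leitner, and I. Ljubić. Hop constrained Steiner trees with multiple root nodes. *European Journal of Operational Research*, 236:100–112, 2014. Our references to statements and definitions follow Technical Report TR-186-1-13-02, Vienna University of Technology, 2013.

[8] L. Gouveia, M. Leitner, and I. Ljubić. The two-level diameter constrained spanning tree problem. *Mathematical Programming*, 150:49–78, 2015.

[9] L. Gouveia and T. L. Magnanti. Network flow models for designing diameter-constrained minimum-spanning and Steiner trees. *Networks*, 41:159–173, 2003.

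[10] L. Gouveia, L. Simonetti, and E. Uchoa. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Mathematical Programming*, 128:123–148, 2011.

[11] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[12] G. Y. Handler. Minimax location of a facility in an undirected tree graph. *Transportation Science*, 7:287–293, 1973.

[13] C. S. Helvig, G. Robins, and A. Zelikovsky. An improved approximation scheme for the group Steiner problem. *Networks*, 37:8–20, 2001.

[14] G. Kortsarz and D. Peleg. Approximating the weight of shallow Steiner trees. *Discrete Applied Mathematics*, 93:265–285, 1999.

[15] D. W. Krumme and P. Fragopoulou. Minimum eccentricity multicast trees. *Discrete Mathematics and Theoretical Computer Science*, 4:157–172, 2001.

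[16] T. Rothvoß. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473, 2011.

[17] N. E. Young. K-medians, facility location, and the Chernoff–Wald bound. In *Proceedings of SODA*, 2000.

[18] A. Zelikovsky. A series of approximation algorithms for the acyclic directed Steiner tree problem. *Algorithmica*, 18:99–110, 1997.

[19] L. Zosin and S. Khuller. On directed Steiner trees. In *Proceedings of SODA*, pages 59–63, 2002.

## Appendix

*Proof of Lemma 1.* For every fixed $\varepsilon>0$, it is NP-hard to estimate the minimum size of a set cover on $n$ elements within a factor $(1-\varepsilon)\ln n$ [2].

Given such an instance, create two adjacent roots $r,r'$, a node for each set, and a node for each element. Join $r$ to every set by an edge of cost one, and join each set to its elements. Attach to each element a pendant path with $H-3$ edges, and make its end a terminal. All other costs are zero.

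The hop limit for $r'$ forces each element to be two hops from $r$. Hence the sets adjacent to $r$ in a feasible tree form a cover. Conversely, each cover gives a feasible tree whose cost is the size of the cover. Since $k=n+2$, the lemma follows. □

*Proof of Lemma 11.* Let $T=T_0\cup T_1$, with $|T_0|=2n+1$ and $|T_1|=n+1$. Create a Steiner node $a_I$ for each $n$-subset $I$ of $T_0$. For each $(n+1)$-subset $J$ of $T_0$, create a path of Steiner nodes from $p_J$ to $p_J'$ with $H-3$ edges. The first edge of this path costs one. Add the following edges, which cost zero like all remaining ones:

- $\{r,a_I\}$ for $r\in R$;
- $\{a_I,p_J\}$ for $I\subset J$;
- $\{p_J',t\}$ for $t\in J$;
- $\{p_J,t\}$ for $t\in T_1$.

The *level* of a node is its distance from $R$. The nodes $a_I$ have level $1$, the nodes $p_J$ level $2$, the set $T_1$ level $3$, and the set $T_0$ level $H$. Every edge joins consecutive levels. A feasible tree is obtained by attaching all roots to one $a_I$, taking the paths of all $J\supset I$, and attaching the terminals. In particular, $H'\ge2$.

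*The optimum.* In a feasible tree, every path from a root to $t\in T_0$ has exactly $H$ edges and increases in level. Fix two roots. The node at which their paths to $t$ merge is equally far from both. It is therefore the midpoint of the path between the two roots, and does not depend on $t$. This node has positive level and reaches all of $T_0$ by increasing paths, so it is some $a_I$. For each of the $n+1$ terminals $t\in T_0\setminus I$, the only increasing path from $a_I$ to $t$ uses the unit-cost edge of $I\cup\{t\}$. Hence $\mathrm{OPT}\ge n+1$.

*A fractional solution.* Let
$$N=\binom{2n+1}{n},\qquad \theta=\frac{2n+1}{(n+1)N}=\binom{2n}{n}^{-1}.$$
We use one copy of each node in $\bar G$. Roots have upper index $2$, and the upper index of any other node is its level. Set

- $w_{(\{a_I\},1)}=1/N$ for all $I$;
- $z=1/N$ on the arcs $(a_I,r)$, $(a_I,p_J)$, and $(p_J,t)$ with $t\in T_1$;
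- $z=\theta$ on the paths from $p_J$ to $p_J'$ and on the arcs $(p_J',t)$.

In $\bar G^s$, use $s_0^2$ for $s$, and give every other node a lower index equal to its upper index. Let $Z^s$ equal $z$, except that the arcs $(a_I,s)$ are reversed and the arc $(\sigma,s_0^2)$ has value one. Define $X,Y,y,x$ by (9), (2), (3) and (5).

The indegree is $1/N$ at $a_I$, $(n+1)/N\le1$ at $p_J$, $\theta$ at the other Steiner nodes, and $1$ at every node of $K$. No edge is used in both directions, and no arc has larger value than the indegree of its tail. This gives (4). Inequalities (7) hold, at $p_J$ because of the arcs to $T_1$. Constraints (8) and (10)–(14) are immediate.

For (15), and hence (6), we send one unit of flow from $\sigma$ through $s$, with $1/N$ going to each $a_I$.

- For a root $r\ne s$, each $a_I$ forwards its flow directly to $r$.
- For $t\in T_1$, each $a_I$ splits its flow evenly among its $n+1$ neighbors $p_J$. Every $p_J$ receives $1/N$ and forwards it to $t$.
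- For $t\in T_0$, the node $a_I$ sends its flow to $p_{I\cup\{t\}}$ if $t\notin I$, and splits it evenly otherwise. Each $p_J$ with $t\in J$ receives $\frac1N+\frac{n}{(n+1)N}=\theta$, which it forwards to $t$.

All these flows respect $Z^s$. The solution costs $N\theta=(2n+1)/(n+1)<2$. □
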